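# Kinematic Excitation of Three-Joint Revolute Arms During Task Space Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the motions that satisfy the finite excitation condition of integral concurrent learning (ICL) are determined for the position kinematics of an arm with three revolute joints. The axis directions are known and not all parallel, and all lengths and offsets are unknown. If the two twist angles differ, a continuous motion is exciting exactly when every joint moves and the last link does not rotate about a fixed direction. Five values per joint suffice, and for a fixed separation of these values the excitation is comparable to the departure from such a rotation. Equal twists add an explicit family of exceptions. If the first two axes are not parallel, every straight or polynomial stroke, however short, is exciting unless it lies in a plane where the arm acts as a planar two-link arm. This persists under any delay and sufficiently small synchronization error. For a generic arm and a generic line, one exactly measured stroke determines the whole geometry, including the twists, up to the isometries fixing the line.

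## I. Introduction

A robot that follows a human hand cannot choose its own calibration experiment. In the synchronization controller of Bhattacharya, Guthikonda and Dani [1], the kinematic parameters are learned by ICL while a barrier function holds the end-effector near the delayed hand trajectory. The analysis assumes that the recorded motion is exciting [1, Assumption 4]. Since the safety constraint leaves that motion to the human, it is natural to ask which hand motions calibrate the robot, and whether one ordinary reach is enough.

Adaptive control with uncertain kinematics is developed in [2], and ICL replaces persistent excitation by a rank condition on recorded data [3]. In kinematic calibration, surveyed in [4], Bennett and Hollerbach [5] relate loss of identifiability to a constant linear relation among the link axes. This is the closest earlier result and the starting point here. Recent work gives practical excitation conditions to reduce the risk of such degeneracy [6]. Calibration along a laser line is implemented in [7], and the need for two nonparallel rotation axes is classical for a single hand-eye offset [8]. In linkage theory, the reduction to height and distance equations is due to Pieper [9]. The spherical, Bennett and plane-symmetric loops that appear below are classical [10], [11], and no new linkage is claimed. The use of complex points at infinity follows the idea of bond theory [12]. However, these results do not guarantee that a given hand path is exciting.

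The contribution of this work is such a guarantee for the spatial case $n=3$ of [1] with revolute joints. For known twists, Theorem 1 identifies all non-exciting continuous motions, and for unequal twists it gives a two-sided bound valid for finite, well-separated data. Theorem 2 proves excitation by polynomial strokes, which include minimum-jerk reaches [13], apart from the exceptions involving parallel axes stated in the abstract. Theorem 3 removes the knowledge of the twists for generic arms and lines.

## II. Kinematic Model

### A. Forward Kinematics

Let $X(\cdot)$ and $Z(\cdot)$ be the rotations about $\mathbf e_1$ and the vertical vector $\mathbf e_3$. The link orientations are
$$A_1=Z(\theta_1),\quad A_2=A_1X(\alpha_1)Z(\theta_2),\quad R=A_3=A_2X(\alpha_2)Z(\theta_3),$$
and the tip position is
$$p=h(\theta)=r_0+A_1r_1+A_2r_2+A_3r_3. \tag{1}$$
A vertical component of $r_j$ can be absorbed in the preceding term, so $r_1,r_2,r_3\perp\mathbf e_3$ is imposed. The representation is then unique, and $\zeta=(r_1,r_2,r_3)\in\mathbb R^6$ is the unknown parameter of the Jacobian.

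**Assumption 1.** The twists $\alpha_1,\alpha_2\in[0,\pi/2]$ are known and not both zero, and $\theta$ and $p$ are measured.

The range $[0,\pi/2]$ only fixes the sense and zero of the joint angles. Write $s_j=\sin\alpha_j$, $c_j=\cos\alpha_j$, $z_j=e^{i\theta_j}$ and, when $s_j\neq0$, $\mu_j=\log\cot(\alpha_j/2)$. Horizontal vectors are identified with complex numbers.

### B. Finite Excitation

Write $\dot p=W(\theta,\dot\theta)\zeta$. For consecutive windows with endpoints $t_0<\dots<t_N$, ICL requires
$$\lambda_m:=\lambda_{\min}\Big(\sum_{j=1}^N\mathcal Y_j^T\mathcal Y_j\Big)>0,\qquad \mathcal Y_j=\int_{t_{j-1}}^{t_j}W\,dt .$$
Let $\mathcal G$ be the nine-dimensional space of maps (1), with $\|g\|=\max_\theta|g(\theta)|$. For a nonempty set $\Theta$ of poses, define
$$\sigma(\Theta)=\min_{g\in\mathcal G,\ \|g\|=1}\ \sup_\Theta|g|,\qquad D(\Theta)=\min_{|a|=|b|=1}\ \sup_\Theta|Ra-b| .$$
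The set is *exciting* if $\sigma>0$. The equality $D=0$ means that the last link rotates about a fixed direction.

**Property 1.** For $\Theta=\{\theta(t_0),\dots,\theta(t_N)\}$, one has $\sigma^2/N\lesssim\lambda_m\lesssim N\sigma^2$, with constants depending only on the twists.

Indeed, if $g$ has parameter $\delta$, then $\mathcal Y_j\delta=g(\theta(t_j))-g(\theta(t_{j-1}))$. Choosing $r_0$ so that $g(\theta(t_0))=0$ and summing gives the lower bound. A minimizer for $\sigma$ has $|\mathcal Y_j\delta|\le2\sigma$, and $|\delta|\gtrsim1$ if $\sigma\le1/2$. This gives the upper bound, which is trivial for $\sigma>1/2$.

### C. Loop Equations

If $s_1s_2\ne0$, every $g\in\mathcal G$ has a unique Denavit–Hartenberg form
$$g=Ra-b+A_1X(\alpha_1)(l_1\mathbf e_1+d\,\mathbf e_3)+l_2A_2\mathbf e_1, \tag{2}$$
with $a,b\in\mathbb R^3$, because this nine-parameter linear map into $\mathcal G$ is injective. Let $x$ and $y$ be the horizontal parts of $Z(-\theta_1)b$ and $Z(\theta_3)a$. Then $g=A_1X(\alpha_1)(Z(\theta_2)Q-P)$, where
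$$P=(x_1-l_1,\ c_1x_2+s_1b_3,\ -s_1x_2+c_1b_3-d),$$
$$Q=(y_1+l_2,\ c_2y_2-s_2a_3,\ s_2y_2+c_2a_3).$$
Put $w_P=P_1+iP_2$ and $w_Q=Q_1+iQ_2$. Comparing heights, squared lengths and horizontal parts shows that $g=0$ implies
$$s_1x_2+s_2y_2=K_1:=c_1b_3-c_2a_3-d, \tag{3}$$
$$l_1x_1-ds_1x_2+l_2y_1=K_2:=\tfrac12(|b|^2+l_1^2+d^2-|a|^2-l_2^2)-dc_1b_3, \tag{4}$$
$$w_P=z_2w_Q. \tag{5}$$
If $\|g\|=1$ and $|g(\theta)|\le\epsilon$, these equations hold up to $O(\epsilon)$.

## III. Excitation Analysis

### A. Non-Exciting Motions

A set $\Theta$ is *$\ell$-spread* if each $z_j$ takes on $\Theta$ five values at mutual distance at least $\ell>0$. For $\alpha_1=\alpha_2$, a *mirror set* is the solution set of
$$\theta_3-\varsigma\theta_1=\text{const},\qquad w=\varsigma z_2\bar w,\qquad w=w_0+\cos(\varphi-\theta_1)+ic_1\sin(\varphi-\theta_1). \tag{6}$$
Here $w_0\in\mathbb C$ and $\varphi\in\mathbb R$ are constants, and $\varsigma=1$. If the twists equal $\pi/2$, then $\varsigma=-1$ is also allowed.

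**Theorem 1.** *Let Assumption 1 hold and let $\Theta$ be $\ell$-spread.*

*(a) If $\alpha_1\ne\alpha_2$, then $C^{-1}D\le\sigma\le CD$, where $C$ depends only on $\alpha_1,\alpha_2,\ell$.*

*(b) If $\alpha_1=\alpha_2$, then $\sigma=0$ if and only if $D=0$ or $\Theta$ lies in a mirror set.*

*Consequently, a continuous motion fails to be exciting exactly when a joint is locked, or $D=0$, or the twists are equal and the motion lies in a mirror set.*

*Proof.* Implied constants depend only on $\alpha_1,\alpha_2,\ell$. Lagrange interpolation gives the following fact.

**(I)** A trigonometric polynomial of degree at most two in one joint angle that is $O(\epsilon)$ on $\Theta$ has coefficients $O(\epsilon)$.

For unit $a,b$, the map $Ra-b$ is a nonzero element of $\mathcal G$, since the axes are not all parallel. Compactness gives $\sigma\lesssim D$ for every $\Theta$.

For the converse, take $\|g\|=1$ with $\sup_\Theta|g|=\epsilon=\sigma$. Since $D\le2$, it can be assumed that $\epsilon$ is small. It suffices to find
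$$S=Ra'-b'\quad\text{with}\quad\|S\|\gtrsim1,\qquad\sup_\Theta|S|=O(\epsilon), \tag{7}$$
because normalizing $a'$ and $b'$ then gives $D=O(\epsilon)$.

*Step 1: parallel axes.* Let $\alpha_2=0$. The third component of $(A_1X(\alpha_1))^Tg$ is a first-degree trigonometric polynomial in $\theta_1$. By (I), its constant term and the horizontal part of $r_0$ are $O(\epsilon)$. The other two components give
$$f_0+f_1z_2+f_2z_2z_3=O(\epsilon)\quad\text{on }\Theta, \tag{8}$$
with complex constants satisfying $\max|f_j|\asymp1$.

Applying (I) to $|f_1+f_2z_3|^2-|f_0|^2$ and $|f_0+f_1z_2|^2-|f_2|^2$ yields $|f_1|(|f_0|+|f_2|)=O(\epsilon)$. By (8), $|f_0|+|f_2|\gtrsim1$, so $f_1=O(\epsilon)$. Hence $z_2z_3$, and with it $R^T\mathbf e_3$, is constant up to $O(\epsilon)$, and $D=O(\epsilon)$.

The case $\alpha_1=0$ follows by reversing the chain, that is, by replacing $g$ with $R^Tg$.

*Step 2: reduction for $s_1s_2\neq0$.* Use (2) and put $\rho_1=|x|$, $\rho_3=|y|$. By (3) and (I), $\rho_1\lesssim\rho_3+\epsilon$ and $\rho_3\lesssim\rho_1+\epsilon$. By (3), (5) and (I), $K_1$ and the constant terms of $w_P,w_Q$ are $O(\rho_1+\rho_3+\epsilon)$. The same is then true of $\|g\|=1$, so $\rho_1\asymp\rho_3\asymp1$.

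Let $\eta=|l_1|+|d|+|l_2|$ and fix a large constant $M$. If $\eta\le M\epsilon$, then $S=Ra-b$ satisfies (7). Otherwise $\tau=\epsilon/\eta<1/M$, and $\epsilon\lesssim\tau$. By (4) and (I), $|l_1|+|d|\lesssim|l_2|+\epsilon$, so $|l_2|\asymp\eta$. With $\kappa=s_1/s_2$, equations (3) and (4) become
$$y=Bx+f+O(\tau),\qquad B=\begin{pmatrix}-l_1/l_2&ds_1/l_2\\0&-\kappa\end{pmatrix},\qquad f=\begin{pmatrix}K_2/l_2\\K_1/s_2\end{pmatrix}.$$
The matrix $B$ is bounded, and hence so is $f$.

Apply (I) to $|Bx+f|^2-\rho_3^2$. Its second harmonics give $B_{11}^2-B_{12}^2-\kappa^2=O(\tau)$ and $B_{11}B_{12}=O(\tau)$. Its first harmonics give $B^Tf=O(\tau)$. Thus $B=\kappa\,\mathrm{diag}(\varsigma,-1)+O(\tau)$ for a sign $\varsigma$, and $f=O(\tau)$. Therefore
$$y=\kappa(\varsigma x_1,-x_2)+O(\tau)\ \text{ on }\Theta,\qquad (l_1,d)=(-\varsigma\kappa l_2,0)+O(\epsilon),\qquad K_1,K_2=O(\tau). \tag{9}$$

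*Step 3: unequal twists.* Put $m=\rho_1/s_2$ and define $U$ by $l_2=-\varsigma ms_2U$. Since $(c_1,c_2)\ne0$, (9) gives $(b_3,a_3)=mV(c_2,c_1)+O(\tau)$ for some bounded $V$. It also gives $\rho_3=ms_1+O(\tau)$ and $l_1=ms_1U+O(\epsilon)$. Substitution yields
$$2K_2=m^2(s_2^2-s_1^2)(1-U^2-V^2)+O(\tau).$$
Hence $(U,V)=(\cos\beta_0,\sin\beta_0)+O(\tau)$ for some $\beta_0$. In the notation of Appendix A, with suitable phases, this says $g=mg_{\beta_0}+O(\tau)$.

By (9), each pose of $\Theta$ satisfies the first equation of the curve (11) up to $O(\tau)$. By (5) and the lower bound on $|w_Q|$ in Appendix A, it also satisfies the second up to $O(\tau)$. Every $g_\beta$ vanishes on that curve, so every $g_\beta$ is $O(\tau)$ on $\Theta$.

Fix a small $\eta_0>0$. If $\eta\ge\eta_0$, then $\tau\lesssim\epsilon$ and $S=g_{\pi/2}$ satisfies (7). If $\eta<\eta_0$, consider $g-mUg_0$. Since $|U|\lesssim\eta$, it has norm at least $1/2$ and is $O(\epsilon+\eta\tau)=O(\epsilon)$ on $\Theta$. By (9), its parameters $(l_1,d,l_2)$ are $O(\epsilon)$. Dropping them gives (7), which proves (a).

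*Step 4: equal twists.* Let $\epsilon=0$ and $D>0$. Then (9) holds exactly with $\kappa=1$. It follows that $\theta_3-\varsigma\theta_1$ is constant and
$$c_1(a_3-b_3)=0,\qquad a_3^2=b_3^2,\qquad w_Q=\varsigma(x_1-l_1)-i(c_1x_2+s_1a_3).$$

If $c_1=0$, then $w_Q=\varsigma\bar w_P$ or $w_Q=\varsigma w_P$. In the second case $w_P$ vanishes at some pose, because $z_2$ is not constant. Then $b_3=0$, and the first case holds too. Thus (5) gives (6) with $w=w_P/\rho_1$.

If $c_1\ne0$ and $\varsigma=1$, then $w_Q=\bar w_P$, which again gives (6).

If $c_1\ne0$ and $\varsigma=-1$, then $w_Q=-w_P$. Each pose has $\theta_2=\pi$, or has $\theta_1$ equal to the unique zero $\theta_1^*$ of $w_P$. At $\theta_2=\pi$ the orientation $R=Z(\theta_1+\theta_3+\pi)$ is constant. All orientations therefore have the form $R(\theta_1^*,\theta_2,\theta_3^*)$ with $\theta_3^*$ fixed, contradicting $D>0$.

Conversely, given (6), take $b=(e^{i\varphi},\operatorname{Im}w_0/s_1)$, $l_1=-\operatorname{Re}w_0$, $d=0$, $l_2=-\varsigma l_1$ and $a_3=\varsigma b_3$. Choose the horizontal part of $a$ so that $y=(\varsigma x_1,-x_2)$. Then $g\neq0$ vanishes on the mirror set, which proves (b).

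Finally, a continuous motion with no locked joint is $\ell$-spread for some $\ell$. If $\theta_j\equiv\bar\theta$, the nonzero map $A_j(I-Z(\bar\theta-\theta_j))\mathbf e_1\in\mathcal G$ vanishes on the motion. ∎

### B. Excitation by a Single Reach

A *working plane* is a plane, normal to two joint axes, in which the tip moves when the remaining joint is locked and those two axes are parallel. There are none if the twists are nonzero and unequal. For equal twists there are at most two, both horizontal. For an elbow arm ($\alpha_2=0$), they are the planes obtained by locking the base joint.

**Theorem 2.** *Let Assumption 1 hold with $\alpha_1\ne0$. Let $\gamma:\mathbb R\to\mathbb R^3$ be a nonconstant polynomial curve not contained in a working plane. If $h(\Theta)$ contains infinitely many points of $\gamma$, then $\Theta$ is exciting.*

*Proof.* Suppose that $g\in\mathcal G\setminus\{0\}$ vanishes on $\Theta$, and let $k=\deg\gamma$.

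*Case $\alpha_2=0$.* Consider the equations of Step 1 with $\epsilon=0$. Either $z_1$ takes at most two values, or (8) holds exactly with coefficients not all zero. In the latter case, $z_3$ takes at most two values if $f_1f_2\ne0$, and $z_2$ does if $f_0f_1\neq0$. Otherwise $z_2z_3$ is constant. So one of $z_1,z_2,z_3,z_2z_3$ is constant on poses that give infinitely many points of $\gamma$.

If it is $z_1$, then $\gamma$ lies in a working plane. In the other cases, with the origin at the point $r_0$ of $h$,
$$p=Z(\theta_1)\big(v_0+\rho X(\alpha_1)(\cos\chi,\sin\chi,0)^T\big)$$
for constants $v_0,\rho$ and a variable angle $\chi$. If $\rho=0$, then $|p|$ is constant. If $\rho\ne0$, then $\sin\chi$ is an affine function of $p_3$ and $|p|^2=k_0+k_1\sin\chi+k_2\cos\chi$. Eliminating $\cos\chi$ gives a polynomial equation whose highest-degree part is $|p|^4$. Neither equation can hold at infinitely many points of $\gamma$.

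*Case $s_1s_2\ne0$.* Let $\mathbb K$ be the algebraically closed field of Puiseux series in decreasing powers of $\xi$, and let $\deg$ denote the leading exponent. The equations $g=0$ and $h=\gamma(\xi)$ are Laurent polynomial equations in $z=(z_1,z_2,z_3)$. They have a solution $z\in(\mathbb K^*)^3$. Otherwise the Nullstellensatz, after clearing denominators, would give a nonzero polynomial in $\xi$ with infinitely many roots.

By Lemma 1 in Appendix B, $z_1$ is nonconstant and $m:=|\deg z_3|\ge2k$. Equation (3) for $g$ reads
$$F_1z_1+\bar F_1z_1^{-1}+F_3z_3+\bar F_3z_3^{-1}=K_1, \tag{10}$$
where $|F_1|=s_1\rho_1/2$ and $|F_3|=s_2\rho_3/2$. Since $z_1$ and $z_3$ are nonconstant, $F_1$ and $F_3$ vanish together.

If both vanish, then $K_1=0$ and $w_P,w_Q$ are constants. They have the same nonzero modulus, because $g\ne0$ has a real zero. So $z_2$ is a constant of modulus one. By (12), either the twists are equal and $z_2=-1$, or both are $\pi/2$ and $z_2=\pm1$. The first and third axes are then parallel and $\gamma$ lies in a working plane, a contradiction.

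If neither vanishes, let $q=z_3^{\pm1}$ have degree $-m$, and consider the subfield $\mathbb C((q))\subset\mathbb K$. The discriminant of (10) as a quadratic equation in $z_1$ is $q^{-2}$ times a power series with nonzero constant term. It is thus a square, and $z_1\in\mathbb C((q))$. Since $w_Q$ is a nonconstant Laurent polynomial in $z_3$, also $z_2=w_P/w_Q\in\mathbb C((q))$.

Every nonzero coordinate of $\gamma=h(z)$ therefore has degree in $m\mathbb Z$. One of them has degree $k$, and $0<k<m$, a contradiction. ∎

**Corollary 1.** *For $h$ and $\gamma$ as in Theorem 2, there are $k_m,\lambda^*>0$ with the following property. Let $T\ge0$, and let the hand $p_h$ traverse $\gamma([0,1])$ during $[t_0-T,t_N-T]$ with speed at most $v_h$. If every window has length at most $k_m/v_h$ and*
$$|p_h(t_j-T)-p(t_j)|\le k_m,\qquad j=0,\dots,N,$$
*then $\lambda_m\ge\lambda^*/N$. The constants do not depend on the delay, the timing of the reach, or the controller.*

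*Proof.* Every point of the stroke is within $2k_m$ of $h(\Theta)$. If the claim failed, Property 1 would give sets $\Theta_n$ for which this distance tends to zero, and unit maps $g_n$ with $\sup_{\Theta_n}|g_n|\to0$. A subsequence converges to some $g\ne0$. By compactness of the joint space, each point of the stroke is the image under $h$ of a zero of $g$. This contradicts Theorem 2. ∎

**Remark 1.** For these arms, sufficiently tight synchronization over one such reach implies the excitation assumed in [1]. The corollary takes the error bound as a hypothesis, and its constants are not explicit.

### C. Unknown Axis Directions

A linear regressor that allows an arbitrary base rotation cannot be excited by a straight stroke. Rotations span all $3\times3$ matrices, so its model space contains $\nu\nu^Th$ with $\nu$ normal to the stroke. The nonlinear model is nevertheless identifiable.

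**Theorem 3.** *Let $h$ have $s_1s_2\ne0$ and an invertible Jacobian at some pose. In (2), assume that $d\ne0$ or $s_1|l_2|\ne s_2|l_1|$. The following holds for every line $L$ outside a proper algebraic set of lines.*

*Let $h(\Theta)$ be an infinite subset of $L$. Let $h'$ be any arm with three revolute joints and arbitrary lengths, twists, encoder offsets and base pose. If $h'=h$ on $\Theta$, then $h'=E\circ h$ for an isometry $E$ that fixes $L$ pointwise.*

Every such $E\circ h$ is an arm consistent with the data, so this ambiguity is unavoidable.

*Proof.* The map $h:(\mathbb C^*)^3\to\mathbb C^3$ is dominant. By Bertini's theorem, the preimage of a general line under a dominant morphism from an irreducible variety is irreducible [14, Theorem 3.3.1]. Exclude the lines whose preimage is not an irreducible curve, and also the horizontal and vertical lines.

Write $L$ as $\gamma(\xi)=p_0+\xi n$ with $|n|=1$. The map $h'-h$ vanishes on the whole preimage curve, and hence at every solution of $h(z)=\gamma(\xi)$ over $\mathbb K$. By Lemma 2 in Appendix B, for all signs $u,v$ there is such a solution with
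$$\deg z_1=-u,\qquad\deg z_2=0,\qquad\deg z_3=2v.$$

Write $h'=R_0\,g'(\theta_1,\theta_2+o,\theta_3)$, where $R_0$ is a rotation and $g'$ has the form (1) with twists $\alpha_j'\in[0,\pi]$. Put $\gamma'=R_0^T\gamma$ and $n'=R_0^Tn$. At the four solutions,
$$X(-\alpha_1')\big(Z(-\theta_1)(\gamma'-r_0')-r_1'\big)=Z(\theta_2+o)\big(r_2'+X(\alpha_2')Z(\theta_3)r_3'\big).$$
If $r_3'=0$, then $Z(-\theta_1)(\gamma'-r_0')$ has degree at most zero, although its squared length has degree two. So $r_3'\ne0$, and both sides have degree two.

Their leading terms show that a complex rotation about $\mathbf e_3$ carries $X(\alpha_2')(1,-iv,0)^T$ to a nonzero multiple of $X(-\alpha_1')(1,-iu,0)^T$. By the third coordinates, $s_1'$ and $s_2'$ vanish together. If both vanished, these vectors would be eigenvectors of the rotation and hence parallel, which is impossible for both values of $u$. Thus $s_1's_2'\ne0$.

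Lemma 1 now applies to both arms with the same signs, and gives
$$e^{io}e^{u\mu_1-v\mu_2}=e^{u\mu_1'-v\mu_2'}\qquad\text{for all }u,v.$$
Hence $o=0$ modulo $2\pi$, the twists agree, and $g'\in\mathcal G$.

In the notation of Appendix B, the cancellation of leading terms in Lemma 1 gives $n'^{\,u}/n^u=a'^{\,v}/a^v$ for all $u,v$. The common value $\varrho$ equals its conjugate, so it is real. The map $g'-\varrho h\in\mathcal G$ has $a^\pm=0$, and it equals the real polynomial $\gamma'-\varrho\gamma$ at these solutions. By Lemma 1 that polynomial is constant. Therefore $n'=\varrho n$, $\varrho=\pm1$, and $g'-\varrho h$ is constant on $\Theta$.

By Theorem 2, $g'-\varrho h$ is constant everywhere. So $h'=E\circ h$ for an isometry $E$, which fixes infinitely many points of $L$ and hence all of $L$. ∎

## IV. Examples

The following exact examples show that the main restrictions in Theorems 1 and 2 are needed.

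*Four values per joint do not suffice.* Take $\alpha_1=\pi/2$, $\alpha_2=\pi/4$, $b=(\sqrt2,0,1)$, $a=(\sqrt6,0,0)$ and $(l_1,d,l_2)=(-2,0,1)$. The map (2) vanishes at the four poses
$$z_1=\frac{u+iv}{\sqrt2},\qquad z_2=\frac{u+2+i}{2u+1+iv},\qquad z_3=\frac{2u+i\sqrt2\,v}{\sqrt6},\qquad u,v=\pm1,$$
and each joint takes four distinct values. If $Ra'-b'$ vanished at these poses, (3) would force $a_3'=0$ and
$$w_P=k_1u-k_2v+ib_3',\qquad w_Q=2k_1u-k_2v+i(k_2u+k_1v)$$
for real $k_1,k_2$. Equation (5) at $u=v=1$ and at $u=v=-1$ gives $k_1=k_2=b_3'=0$, so $a'=b'=0$. Hence $\sigma=0<D$.

*Mirror sets are true exceptions.* Take $\alpha_1=\alpha_2=\pi/2$, $\theta_1=\theta_3=t$ and $\cot(\theta_2/2)=2+\cos t$. This is (6) with $\varphi=0$ and $w_0=2+i$, so $\sigma=0$. The quaternions of $RX(\pi)$ are proportional to $(2+\cos t,\sin t,-\cos t,0)$ and span three dimensions. The quaternions of the rotations taking one given unit vector to another span only two, so $D>0$.

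*Theorem 2 needs $\alpha_1\ne0$.* Take $\alpha_1=0$, $r_1=r_3=\mathbf e_1$ and $\theta=(t,-t,\pi-t)$. Then $p=r_0+r_2+(0,1+c_2,s_2)^T\sin t$. This stroke is straight and transverse to the horizontal working planes, yet $R\mathbf e_3$ is constant and so $\sigma=0$.

## V. Conclusion

In this paper, finite excitation of the kinematics of a three-joint revolute arm with known twists is reduced to a geometric test on its motion. If the twists are nonzero and unequal, every polynomial reach that is followed closely enough passes the test, whatever the delay. Elbow arms and arms with equal twists require only that the reach not lie in a working plane. For generic arms and lines, one exact stroke also determines the twists.

## Appendix A: Development of the Bennett Family

Let $s_1s_2\ne0$ and $\alpha_1\ne\alpha_2$. Fix a sign $\varsigma$ and phases $\psi_1,\psi_3$. Define $g_\beta$ by (2) with
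$$b=(s_2e^{i(\psi_1+\varsigma\beta)},\ c_2\sin\beta),\quad a=(s_1e^{i(\psi_3-\beta)},\ c_1\sin\beta),\quad(l_1,d,l_2)=(s_1,0,-\varsigma s_2)\cos\beta.$$
In particular, $g_{\pi/2}=Ra-b$ with unit $a,b$. Put $\psi=\psi_1-\theta_1$ and $\nu=\mu_1+\varsigma\mu_2$. Every $g_\beta$ vanishes on the curve
$$e^{i(\theta_3+\psi_3)}=\varsigma e^{-i\varsigma\psi},\qquad z_2=-\varsigma\,\frac{\sinh\frac12(\nu+i\psi)}{\sinh\frac12(\nu-i\psi)}, \tag{11}$$
which is the motion of Bennett's linkage [10].

To verify this, note that the first equation is equivalent to $y=\kappa(\varsigma x_1,-x_2)$ and gives $P_3=Q_3$. With $\chi=\psi+\varsigma\beta$, $\cosh\mu_j=1/s_j$ and $\sinh\mu_j=c_j/s_j$, it also gives
$$w_P=s_1s_2[\cosh(\mu_1+i\chi)-\cosh(\mu_2-i\beta)]=H\sinh\tfrac12(\nu+i\psi),$$
$$w_Q=\varsigma s_1s_2[\cosh(\mu_2-i\varsigma\chi)-\cosh(\mu_1+i\varsigma\beta)]=-\varsigma H\sinh\tfrac12(\nu-i\psi),$$
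where $H=2s_1s_2\sinh\frac12(\mu_1-\varsigma\mu_2+i(\chi+\varsigma\beta))$. Since $\mu_1\pm\mu_2\ne0$ and $|\sinh w|\ge|\sinh\operatorname{Re}w|$, the modulus $|w_Q|$ has a positive lower bound depending only on the twists. Equation (5) is thus the second equation of (11).

## Appendix B: Development of the Expansions at Infinity

For any vector, write $x^\pm=x_1\pm ix_2$. Superscripts $u,v$ on vectors denote these signs. The equation $h=\gamma(\xi)$ implies (3)–(5) with $b$ replaced by $b+\gamma(\xi)$, and this replacement is made throughout. Note that $x^\pm=z_1^{\mp1}b^\pm$ and $y^\pm=z_3^{\pm1}a^\pm$.

**Lemma 1.** *Let $h$ have the form (1) with twists in $(0,\pi)$, and let $\gamma$ be a real polynomial curve of degree $k\ge1$. If $z\in(\mathbb K^*)^3$ and $h(z)=\gamma(\xi)$, then $a^\pm\ne0$, and there are signs $u,v$ with $-u\deg z_1>0$ and $v\deg z_3\ge2k$. The leading terms of $us_1x^u$ and $vs_2y^v$ cancel, and*
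$$z_2=-uv\,e^{u\mu_1-v\mu_2}+\text{terms of negative degree}. \tag{12}$$

*Proof.* Since $\gamma$ is real, $\deg K_2=2k$, while $\deg K_1\le k$. By (4), the largest degree $m$ among $x^\pm,y^\pm$ is at least $2k$. The products $x^+x^-=b^+b^-$ and $y^+y^-=a^+a^-$ have degree less than $2m$, so at most one member of each pair has degree $m$. Equation (3) is
$$s_1(x^+-x^-)+s_2(y^+-y^-)=2iK_1.$$
Hence exactly one member of each pair, say $x^u$ and $y^v$, has degree $m$, and the stated cancellation holds. It follows that $a^\pm\ne0$, $v\deg z_3=m$ and $-u\deg z_1\ge m-k>0$.

The leading terms of $w_P$ and $w_Q$ are those of $\frac12(1+uc_1)x^u$ and $\frac12(1+vc_2)y^v$. Since $(1\pm c_j)/s_j=e^{\pm\mu_j}$, (5) gives (12). ∎

**Lemma 2.** *Let $h$ be as in Theorem 3, and let $\gamma=p_0+\xi n$ with $n$ a nonvertical unit vector. For all signs $u,v$, the equation $h(z)=\gamma(\xi)$ has a solution over $\mathbb K$ with $\deg z_1=-u$, $\deg z_2=0$ and $\deg z_3=2v$.*

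*Proof.* Invertibility of the Jacobian gives $a^\pm\ne0$. Substitute
$$x^u=\xi^2\hat x,\qquad y^v=\xi^2\hat y,\qquad x^{-u}=b^+b^-/x^u,\qquad y^{-v}=a^+a^-/y^v.$$
After division by $\xi^2$, equations (3) and (4) are analytic in $(\hat x,\hat y,1/\xi)$ wherever $\hat x\hat y\ne0$. At $1/\xi=0$ they become
$$us_1\hat x+vs_2\hat y=0,\qquad(l_1+iuds_1)\hat x+l_2\hat y=1.$$
The determinant $us_1l_2-vs_2l_1-iuvds_1s_2$ is nonzero by hypothesis, and the solution has $\hat x\hat y\ne0$. The implicit function theorem extends it to power series in $1/\xi$. This defines $z_1$ and $z_3$ with the required degrees.

Equations (3) and (4) give $P_3=Q_3$ and $P^+P^-=Q^+Q^-$. Both $P^+$ and $Q^+$ have degree two, so $z_2=P^+/Q^+$ has degree zero and satisfies $P=Z(\theta_2)Q$. ∎
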